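\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\HS}{\mathrm{HS}}
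\newcommand{\vt}{\vartheta}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation under an unknown self-similar noise]{Drift estimation for an Ornstein-Uhlenbeck process driven by a self-similar Gaussian noise with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Gu and Li estimate the drift $\theta>0$ of an Ornstein-Uhlenbeck process whose Gaussian noise has the covariance of a fractional Brownian motion up to a remainder. We replace the fractional Brownian motion by a self-similar Gaussian process whose index and covariance are both unknown. The trajectory is observed on $[\rho T,T]$, $0\le\rho<1$, and $\theta$ lies inside a known compact interval of $(0,\infty)$. We construct a single estimator with the following properties. If the spectral measure of the Lamperti transform of the noise has a polynomial lower bound on distant unit intervals, the error is $O(T^{-1/2}\log T)$ in every $L^p$. If this measure also has a density that is locally flat at infinity, for instance a regularly varying one, the estimator is asymptotically normal at rate $\sqrt T$ with variance $2\theta/\kappa(\rho)$, where $\kappa$ is explicit and $\kappa(0)=1$. If the density is moreover positive and temperate, we prove a matching local minimax bound. For such noises, knowing the covariance is therefore of no first-order value when the whole trajectory is observed. The central limit theorem extends to every noise of Chen, Gu and Li with $H<\frac12$, self-similar or not.
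\end{abstract}
\maketitle

\section{Introduction}

Consider the Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
where $\theta>0$ is unknown and $(G_t)_{t\ge0}$ is a continuous centered Gaussian process with $G_0=0$ and covariance $R(t,s)$. Chen and Zhou \cite{CZ} for $H>\frac12$, and Chen, Gu and Li \cite{CGL} for $H<\frac12$, estimate $\theta$ under the following assumption, which we write in integrated form.

\begin{hyp}\label{hyp0}
With $R^B$ the covariance of the fractional Brownian motion of index $H$,
\begin{equation}\label{pert}
R(t,s)=R^B(t,s)+\int_0^t\!\!\int_0^s\Psi(u,v)\,\dif v\,\dif u,\qquad \abs{\Psi(u,v)}\le C(uv)^{H-1}.
\end{equation}
\end{hyp}

Under this assumption $\frac1T\int_0^TX_t^2\dif t$ tends to $H\Gamma(2H)\theta^{-2H}$, and inverting this relation gives the moment estimator. Its asymptotic normality, and that of the least squares estimator, is proved in \cite{CGL} for $H<\frac38$. Chen and Li \cite{CL} cover all $H<\frac12$ with a Berry-Ess\'een bound of order $T^{-1/2}$, and discrete observations are treated in \cite{DEV,TLYYC,EC}. For the fractional Brownian motion itself, these estimators go back to \cite{HN,HNZ}. In that case the maximum likelihood estimator is efficient, with asymptotic variance $2\theta$ for every $H$; see \cite{KLB,BK,LNT,CT}. Noises with stationary increments and a known variance function are considered in \cite{SV}. In all of these works the covariance of the noise, or at least its principal part, is specified in advance, and the estimator is calibrated by it.

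The four examples that motivate Hypothesis~\ref{hyp0} are the fractional, sub-fractional, bi-fractional and generalized sub-fractional Brownian motions. They share a qualitative property, self-similarity:
\begin{equation}\label{ss}
R(ct,cs)=c^{2H}R(t,s),\qquad c>0.
\end{equation}
A self-similar noise has no time scale of its own, whereas the drift introduces the time scale $1/\theta$. This suggests that \eqref{ss} could take the place of the formula for $R^B$. How accurately can $\theta$ be estimated when the self-similar covariance is unknown, and how much is lost by not knowing it? We answer both questions under conditions on the spectrum of the noise.

Let $G$ satisfy \eqref{ss} with some $H>0$. Its Lamperti transform $e^{-H\tau}G_{e^\tau}$ is stationary \cite{Lam}. Let $F$ be the spectral measure of this transform, and put
\[
m(\dif\lambda)=(H^2+\lambda^2)F(\dif\lambda).
\]
The pair $(H,m)$ determines the law of $G$ and is our nuisance parameter. When $m$ has a density we denote it by $m(\lambda)$.

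\begin{hyp}\label{hyp1}
$G$ is self-similar of index $H$, and for some $A\ge2$ we have $A^{-1}\le H\le A$, $\E G_1^2\le A$ and
\[
m([\lambda,\lambda+1])\ge\lambda^{-A},\qquad\lambda\ge A.
\]
\end{hyp}

\begin{hyp}\label{hyp2}
The measure $m$ has a positive density on $[A,\infty)$, and there is a function $\epsilon(\lambda)$, tending to $0$ as $\lambda\to\infty$, such that
\[
\abs{\log m(\lambda')-\log m(\lambda)}\le\epsilon(\lambda),\qquad A\le\lambda\le\lambda'\le\lambda+(\log\lambda)^2 .
\]
\end{hyp}

Hypothesis~\ref{hyp1} excludes infinitely smooth noises and long gaps in the spectrum. It asks for no density and no mixing. For example, it holds for $t^H\sum_{k\ge1}k^{-2}(\zeta_k\cos(k\log t)+\zeta_k'\sin(k\log t))$ with independent standard normal $\zeta_k,\zeta_k'$, whose Lamperti transform is periodic.

Both hypotheses hold whenever $m$ has a density that is regularly varying at infinity, with any exponent and any slowly varying factor \cite[Section 1.5]{BGT}. This is the case for the four examples above, for every index in $(0,1)$ (Lemma~\ref{lem examples}). It is also the case for $\int_0^ts^{H-1/2}\dif B_s$, with $B$ a Brownian motion, where $m$ is constant and $\E X_t^2$ is of order $t^{2H-1}$. A further example is the process of Talarczyk \cite{Tal}, with covariance $\frac12((t\vee s)^{2H}-\abs{t-s}^{2H})$ and $H<\frac12$, which is singled out in \cite{CL} because of the bias that it produces in the moment estimator.

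We now define the estimator. Let $\theta$ belong to a known interval $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. Fix $\rho\in[0,1)$ and suppose that $(X_t,\ \rho T\le t\le T)$ is observed; the setting of \cite{CGL} is $\rho=0$. For large $T$ put
\begin{gather*}
\ell=(\log T)^{-1},\qquad r=(\log T)^{-1/4},\qquad W=r/\ell^2=(\log T)^{7/4},\qquad\rho_T=\rho\vee T^{-1/2},\\
J=[\log\rho_T+r,\,-r],\qquad\Lambda=[\sqrt T,\,T^2],\qquad D=J\times\Lambda .
\end{gather*}
Let $\varphi_\ell$ be the density of $\mathcal N(0,\ell^2)$. For a trial value $\vt\in\Theta$, we measure the energy of the residual noise near the time $Te^\tau$ and the logarithmic frequency $\omega$:
\begin{align}
\Gamma^\vt(\tau,\omega)&=\int_{\rho_TT}^T\varphi_\ell\Big(\log\frac tT-\tau\Big)\Big(\frac tT\Big)^{-i\omega}(\dif X_t+\vt X_t\,\dif t),\label{Gamma}\\
\mathcal E^\vt(\tau,\omega)&=\int_{\omega-W}^{\omega+W}|\Gamma^\vt(\tau,\omega')|^2\,\dif\omega'.\notag
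\end{align}
The integrand in \eqref{Gamma} is smooth and deterministic, so the integral is defined pathwise by integration by parts. Denote
\begin{equation}\label{aq}
a_\vt(\tau,x)=\frac{e^\tau}{\vt e^\tau+ix},\qquad q_\vt(\tau,x)=\operatorname{Re}a_\vt(\tau,x)=\frac{\vt e^{2\tau}}{\vt^2e^{2\tau}+x^2},
\end{equation}
and write $a^T_\vt(\tau,\omega)=a_\vt(\tau,\omega/T)$ and $q^T_\vt(\tau,\omega)=q_\vt(\tau,\omega/T)$. Let $w_\vt$ be the projection of $q^T_\vt$, in $L^2(D)$, on the orthogonal complement of the functions of the form $g(\omega)+c\tau$; an explicit formula is given in \eqref{proj}. The estimator is
\begin{equation}\label{estimator}
\hat\theta_T=\theta_-+\Leb\{\vt\in\Theta:\ S_T(\vt)<0\},\qquad S_T(\vt)=\int_Dw_\vt\log\mathcal E^\vt\,\dif\tau\,\dif\omega .
\end{equation}
It involves none of $H$, $m$, $A$ and $\epsilon(\cdot)$, and it is unchanged when $X$ is multiplied by a nonzero constant. It never uses the trajectory before time $\sqrt T$. In particular, it does not try to learn the noise from the germ of $X$ at the origin.

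\begin{theorem}\label{thm rate}
Assume Hypothesis~\ref{hyp1}. For every $p\ge1$ there are constants $C$ and $T_0$, depending only on $p,A,\Theta$ and $\rho$, such that for all $\theta\in\Theta$ and $T\ge T_0$,
\[
\big(\E|\hat\theta_T-\theta|^p\big)^{1/p}\le\frac{C\log T}{\sqrt T}.
\]
In particular, $\hat\theta_n\to\theta$ almost surely as $n\to\infty$ through the integers.
\end{theorem}

The mechanism is the following. At $\vt=\theta$ the residual is the noise itself, and self-similarity forces $\E\log\mathcal E^\theta(\tau,\omega)$ to have the form $g(\omega)+2H\tau$, up to an error smaller than any power of $T$. The function $g$ is unknown and may be very irregular, but $w_\vt$ annihilates it. Hence the nuisance causes no bias, and no rate of convergence is needed in Hypothesis~\ref{hyp2}. A wrong value $\vt$ adds approximately $\log\frac{\vt^2t^2+\omega^2}{\theta^2t^2+\omega^2}$, where $t=Te^\tau$, and this function is not additive in $\tau$ and $\omega$.

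Reading an interaction off a two-way table of local log-spectra is the idea of the stationarity test of Priestley and Subba Rao \cite{PS}. Clerc and Mallat \cite{CM} estimate deformations of a stationary process with unknown spectrum. Log-energies at different scales \cite{VA} and the Lamperti transform \cite{WP} have both been used to estimate the index of a directly observed process. Formula \eqref{estimator} solves the equation $S_T(\vt)=0$ by monotone rearrangement, as in \cite{CFG}. We are not aware of an earlier rate of convergence or efficiency bound for $\theta$ with a nonparametric self-similar noise.

Define $\kappa(0)=1$ and
\begin{equation}\label{kappa}
\kappa(\rho)=1-\rho-\frac{4}{\log(1/\rho)}\Big(\log\frac{2}{1+\rho}+\rho\log\frac{2\rho}{1+\rho}\Big),\qquad0<\rho<1 .
\end{equation}
This number is positive by Lemma~\ref{lem weights}.

\begin{theorem}\label{thm clt}
Assume Hypotheses~\ref{hyp1} and \ref{hyp2}, and let $\theta\in(\theta_-,\theta_+)$. Then, as $T\to\infty$,
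\begin{equation}\label{clt}
\sqrt T(\hat\theta_T-\theta)\stackrel{law}{\to}\mathcal N\Big(0,\frac{2\theta}{\kappa(\rho)}\Big),
\end{equation}
with convergence of all moments. The same holds for $\sqrt T(\hat\theta_T-\theta_T)$ if the drift $\theta_T\to\theta$ and the noise depend on $T$, provided that $A$ and $\epsilon(\cdot)$ do not.
\end{theorem}

The next theorem shows that this variance is optimal. We call a positive density $m$ on $\Rnum$ \emph{temperate} if, for some $C$,
\begin{equation}\label{temperate}
m(\lambda')\le C(1+\abs{\lambda-\lambda'})^C\,m(\lambda),\qquad\lambda,\lambda'\in\Rnum .
\end{equation}
By Potter's bounds, a positive, even, continuous and regularly varying density is temperate. An example is the fractional Brownian motion, for which $m(\lambda)$ is a multiple of $\abs{\Gamma(1-H+i\lambda)/\Gamma(\frac12+i\lambda)}^2$; see \cite{NP}.

\begin{theorem}\label{thm lower}
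Assume Hypotheses~\ref{hyp1} and \ref{hyp2}, suppose that $m$ has a positive temperate density, and let $\theta\in(\theta_-,\theta_+)$. For every $\eta>0$ there is an even real function $g\in C_c^\infty(\Rnum)$, equal to zero if $\rho=0$, with the following property. Let $\E_{T,u}$ refer to the drift $\theta+u/\sqrt T$ and to the noise with index $H$ and density $(1+ug(\lambda/T)/\sqrt T)^2m(\lambda)$. Then all estimators $\theta_T^*$ based on $(X_t,\ \rho T\le t\le T)$ satisfy
\begin{equation}\label{lam}
\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\abs u\le c}T\,\E_{T,u}\Big(\theta^*_T-\theta-\frac u{\sqrt T}\Big)^2\ge\frac{2\theta}{\kappa(\rho)}-\eta .
\end{equation}
For $\theta^*_T=\hat\theta_T$, the left-hand side equals $2\theta/\kappa(\rho)$.
\end{theorem}

\begin{remark}
When $\rho=0$, the noise in \eqref{lam} is fixed. Under the assumptions of Theorem~\ref{thm lower}, $\hat\theta_T$ therefore does as well as the best estimator that knows the covariance. When $\rho>0$ there is a price. A noise known to be Brownian gives the classical variance $2\theta/(1-\rho)$, whereas $\kappa(\rho)<1-\rho$. For instance, $\kappa(\frac12)\approx0.0098$ and $\kappa(\frac1{100})\approx0.43$. As $\rho\to0$ we have $1-\kappa(\rho)\sim4\log2/\log(1/\rho)$, so the loss is inversely proportional to the number of observed scales.
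\end{remark}

Finally we return to Hypothesis~\ref{hyp0}, now with an unknown principal part.

\begin{theorem}\label{thm pert}
Let $G^\circ$ satisfy Hypotheses~\ref{hyp1} and \ref{hyp2}, with index $H$ and with $m(\lambda)/\log\lambda\to\infty$. Suppose that $G$ satisfies \eqref{pert} with the covariance of $G^\circ$ in place of $R^B$. Then the convergence in law \eqref{clt} holds for every $\theta\in(\theta_-,\theta_+)$. In particular, it holds under Hypothesis~\ref{hyp0} for every $H\in(0,\frac12)$.
\end{theorem}

\begin{remark}
We do not know whether some logarithmic factor is necessary in Theorem~\ref{thm rate}. The tuning parameters are chosen to keep the proofs short, and we make no claim about the accuracy of \eqref{clt} for moderate $T$.
\end{remark}

Throughout, $T$ is large, and $C,c$ denote positive constants that may change from line to line. Except in Subsections~\ref{sec lower} and \ref{sec pert} and in Lemma~\ref{lem examples}, they depend only on $A,\Theta,\rho$ and the order of the moments or derivatives involved. A quantity is called \emph{negligible} if it is $O(T^{-N})$ for every $N$, uniformly in all the variables. The tuning parameters enter through
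\[
r\to0,\qquad\ell W\to\infty,\qquad rW=r^2/\ell^2=(\log T)^{3/2}.
\]

\section{Preliminary}

We write $\norm\cdot_p$ for the $L^p$ norm of a random variable, and $\widehat\psi(\lambda)=\int\psi(\sigma)e^{i\lambda\sigma}\dif\sigma$. Let $G$ be self-similar and put $z=H+i\lambda$. The spectral representation of the Lamperti transform reads
\begin{equation}\label{spectral}
G_t=\int_\Rnum\frac{t^z}{z}\,M(\dif\lambda),\qquad\E\abs{M(\dif\lambda)}^2=m(\dif\lambda).
\end{equation}
On $(0,\infty)$, the random measure $M$ is circular complex Gaussian and takes independent values on disjoint sets. Its law there does not change when it is multiplied by a deterministic function of modulus one.

Since $X_t=G_t-\theta\int_0^te^{-\theta(t-s)}G_s\dif s$, the stochastic Fubini theorem gives $X_t=\int x^\theta_\lambda(t)M(\dif\lambda)$, where
\[
x^\vt_\lambda(t)=\int_0^te^{-\vt(t-s)}s^{z-1}\dif s=t^z\,\Phi(z,\vt t),\qquad\Phi(z,y)=\int_0^1v^{z-1}e^{-y(1-v)}\dif v .
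\]

\begin{nott}
For $\sigma\in\mathbb C$ and $t=Te^\sigma$, denote $\alpha^\vt_\lambda(\sigma)=t\,\Phi(z,\vt t)$. Thus $x_\lambda^\vt(t)\,\dif t=t^z\alpha^\vt_\lambda(\sigma)\,\dif\sigma$ for real $\sigma$. The function $\alpha_\lambda^\vt$ is entire, and by Lemma~\ref{lem kummer} it is bounded by $C$ in the strip $\abs{\operatorname{Im}\sigma}\le\pi/4$.
\end{nott}

The constants in the next lemma do not depend on the covariance. This is our reason for taking logarithms of the energies.

\begin{lemma}\label{lem log}
Let $U,V$ be jointly Gaussian centered elements of a separable Hilbert space, with $\E\norm U^2=1$ and $\eta^2:=\E\norm{U-V}^2\le\frac14$. For every $p\ge1$,
\begin{equation}\label{log1}
\big\Vert\log\norm U\big\Vert_p\le C_p,\qquad\big\Vert\log\norm U-\log\norm V\big\Vert_p\le C_p\,\eta^{1/(4p)} .
\end{equation}
If $U$ and $V$ are circular complex Gaussian, then also
\begin{equation}\label{log2}
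\E\big|\log\norm U-\log\norm V\big|\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
We have $\norm U^2=\sum\nu_j\abs{\zeta_j}^2$, where $\nu_j\ge0$, $\sum\nu_j=1$, and the $\zeta_j$ are independent standard normal variables, complex in the circular case. By convexity, $\E\norm U^{-\beta}\le\E\abs{\zeta_1}^{-\beta}$ for $\beta>0$. This is finite for $\beta<1$, and for $\beta<2$ in the circular case. The first bound follows. The same negative moments are bounded for $V$, because $\E\norm V^2\ge\frac14$.

For $x,y>0$ and $0<\beta\le1$,
\[
\abs{\log x-\log y}\le\frac1\beta\Big(\frac{\abs{x-y}}{x\wedge y}\Big)^{\beta}.
\]
The choice $\beta=1/(4p)$ and the Cauchy-Schwarz inequality give the second bound. The choice $\beta=1$ and H\"older's inequality with exponents $3$ and $\frac32$ give \eqref{log2}, since $\E\norm{U-V}^3\le C\eta^3$.
\end{proof}

We shall use three facts about a finite $1$-dependent sequence of centered variables $Y_j$. Treating even and odd indices separately, the Marcinkiewicz-Zygmund and Rosenthal inequalities give, for $p\ge2$,
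\begin{equation}\label{MZ}
\Big\Vert\sum Y_j\Big\Vert_p^2\le C_p\sum\norm{Y_j}_p^2,\qquad
\Big\Vert\sum Y_j\Big\Vert_p^p\le C_p\Big[\Big(\sum\E Y_j^2\Big)^{p/2}+\sum\E\abs{Y_j}^p\Big].
\end{equation}
If $\Var\sum Y_j=1$, then by Chen and Shao \cite[Theorem 2.6]{CS} the Kolmogorov distance between the law of $\sum Y_j$ and $\mathcal N(0,1)$ is at most $C\sum\E\abs{Y_j}^3$. We also use the Gaussian Poincar\'e inequality, which bounds the variance of a Malliavin differentiable variable by the mean squared norm of its derivative \cite{NouP}.

\section{Strong consistency and the rate: Proof of Theorem~\ref{thm rate}}

In this section we assume only Hypothesis~\ref{hyp1}, and we write $\delta=\vt-\theta$. We first replace $\Gamma^\vt$ by a coefficient that depends on a bounded band of frequencies.

\begin{nott}
Let $\gamma(x)$ be the positive multiple of $e^{-\ell^2x^2/2}\one_{\{\abs x\le W\}}$ with $\int\gamma^2=1$. Put $M'(\dif\lambda)=e^{i\lambda(\log T+\ell^2H)}M(\dif\lambda)$ and
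\begin{align*}
\tilde\alpha(\tau,\omega,\lambda)&=\int_\Rnum\varphi_\ell(u)\,\alpha^\theta_\lambda\big(\tau+\ell^2(z-i\omega)+u\big)\dif u,\qquad\abs{\lambda-\omega}\le W,\\
\xi^\vt(\tau,\omega)&=\int e^{i\lambda\tau}\gamma(\lambda-\omega)\big(1+\delta\tilde\alpha(\tau,\omega,\lambda)\big)M'(\dif\lambda),\\
\mathsf e^\vt(\tau,\omega)&=\frac1{2W}\int_{\omega-W}^{\omega+W}|\xi^\vt(\tau,\omega')|^2\dif\omega',\qquad
\tilde S_T(\vt)=\int_Dw_\vt\log\mathsf e^\vt\,\dif\tau\,\dif\omega .
\end{align*}
\end{nott}

For $(\tau,\omega)\in D$, the variable $\mathsf e^\vt(\tau,\omega)$ is the squared norm of a circular Gaussian element, and it depends only on the restriction of $M$ to $[\omega-2W,\omega+2W]$. The law of $\mathsf e^\theta(\tau,\omega)$ does not depend on $\tau$. Its mean is
\begin{equation}\label{mu}
\mu(\omega)=\int p_0(\lambda-\omega)\,m(\dif\lambda),\qquad\text{where}\quad p_h(x)=\frac1{2W}\int_{-W}^W\gamma(x-y)\gamma(x-y-h)\,\dif y .
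\end{equation}
Since $p_0\ge1/(4W)$ on $[-W,W]$, Hypothesis~\ref{hyp1} gives $\mu(\omega)\ge T^{-C}$ on $\Lambda$. With $t=Te^\tau$,
\begin{equation}\label{mult}
\abs{1+\delta a^T_\theta(\tau,\omega)}^2=\frac{\vt^2t^2+\omega^2}{\theta^2t^2+\omega^2}=\exp\Big(2\int_\theta^\vt q^T_u(\tau,\omega)\,\dif u\Big),
\end{equation}
and this lies between two positive constants. Together with Corollary~\ref{cor mult}, it shows that
\begin{equation}\label{floor}
T^{-C}\le c\,\mu(\omega)\le\E\,\mathsf e^\vt(\tau,\omega)\le C\mu(\omega).
\end{equation}

\begin{prop}\label{prop reduction}
For every $p\ge1$, $\Vert S_T(\vt)-\tilde S_T(\vt)\Vert_p$ is negligible.
\end{prop}

\begin{proof}
Let $\tau\in J$, and let $\omega$ be within distance $W$ of $\Lambda$. The integrator in \eqref{Gamma} is $Z_t=G_t+\delta\int_0^tX_s\dif s$. Since $\theta\int_0^tX_s\dif s=G_t-X_t$ and $\norm{X_t}_2\le2\norm{G_t}_2$, we have $\norm{Z_t}_2\le Ct^H\norm{G_1}_2$. Put $\psi(\sigma)=\varphi_\ell(\sigma-\tau)e^{-i\omega\sigma}$, and integrate by parts in \eqref{Gamma}. The point $\tau$ is at distance at least $r$ from both ends of $[\log\rho_T,0]$. Hence dropping the boundary terms and extending the integral to $\Rnum$ produces an error of $L^2$ norm at most $T^Ce^{-r^2/(4\ell^2)}\norm{G_1}_2$. What remains is
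\[
-\int_\Rnum\psi'(\sigma)Z_{Te^\sigma}\dif\sigma=\int k(\lambda)M(\dif\lambda),\qquad
k(\lambda)=T^z\int_\Rnum\varphi_\ell(\sigma-\tau)e^{(z-i\omega)\sigma}\big(1+\delta\alpha^\theta_\lambda(\sigma)\big)\dif\sigma .
\]

If $\abs{\lambda-\omega}>W$, move the contour to $\operatorname{Im}\sigma=r\operatorname{sgn}(\lambda-\omega)$. This gives
\begin{equation}\label{ktail}
\abs{k(\lambda)}\le CT^{A}\exp\Big(\frac{r^2}{2\ell^2}-r\abs{\lambda-\omega}\Big)\le CT^Ae^{-r\abs{\lambda-\omega}/2}.
\end{equation}
Since $\int(H^2+\lambda^2)^{-1}m(\dif\lambda)=\E G_1^2\le A$, these frequencies have a negligible contribution in $L^2$.

If $\abs{\lambda-\omega}\le W$, complete the square and move the contour by $\ell^2(z-i\omega)$, whose imaginary part is at most $r$ in absolute value. We obtain
\[
k(\lambda)=T^ze^{(z-i\omega)\tau}e^{\ell^2(z-i\omega)^2/2}\big(1+\delta\tilde\alpha(\tau,\omega,\lambda)\big).
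\]
Therefore, up to an error that is negligible in $L^2$,
\[
\Gamma^\vt(\tau,\omega)=c_T\,(Te^\tau)^H\,e^{-i\omega(\tau+\ell^2H)}\,\xi^\vt(\tau,\omega),
\]
where $c_T\ge1$ does not depend on $\tau$, $\omega$ or $\vt$. By \eqref{floor}, the error is also negligible relative to the main term in the space $L^2([\omega-W,\omega+W])$, $\omega\in\Lambda$. Thus \eqref{log1} shows that
\[
\log\mathcal E^\vt(\tau,\omega)-\log\mathsf e^\vt(\tau,\omega)-2H\tau-\log(2Wc_T^2T^{2H})
\]
is negligible in $L^p$ on $D$. The weight $w_\vt$ is orthogonal to $1$ and $\tau$, and $\int_D\abs{w_\vt}\le CT$ by Lemma~\ref{lem weights}. The claim follows.
\end{proof}

The proof also shows that the integral defining $S_T(\vt)$ converges absolutely for almost every $\vt$, almost surely, so that $\hat\theta_T$ is well defined.

\begin{prop}\label{prop mean}
For all $\vt,\theta\in\Theta$,
\begin{equation}\label{mean}
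\Big|\E\tilde S_T(\vt)-2\int_\theta^\vt\innp{w_\vt,q^T_u}_{L^2(D)}\,\dif u\Big|\le CrT\abs\delta .
\end{equation}
Consequently $\E\tilde S_T(\theta)=0$ and $\operatorname{sgn}(\delta)\,\E\tilde S_T(\vt)\ge cT\abs\delta$.
\end{prop}

\begin{proof}
Fix $(\tau,\omega)\in D$ and put $a=a^T_\theta(\tau,\omega)$. Consider the circular Gaussian elements $U=(1+\delta a)\xi^\theta(\tau,\cdot)$ and $V=\xi^\vt(\tau,\cdot)$ of $L^2([\omega-W,\omega+W])$. Corollary~\ref{cor mult} bounds $\tilde\alpha-a$ at every frequency. So, whatever the measure $m$ is,
\[
\E\norm{U-V}^2\le(Cr\abs{\delta a})^2\,\E\norm U^2 .
\]
Now \eqref{log2} and \eqref{mult} give
\[
\Big|\E\log\mathsf e^\vt(\tau,\omega)-\E\log\mathsf e^\theta(\tau,\omega)-2\int_\theta^\vt q^T_u(\tau,\omega)\,\dif u\Big|\le Cr\abs{\delta a}.
\]
The second term on the left is a function of $\omega$ alone, and is therefore annihilated by $w_\vt$. We integrate against $w_\vt$ and use $\int_D|w_\vt a^T_\theta|\le CT$, which follows from Lemma~\ref{lem weights}(ii). This proves \eqref{mean}. The last assertion follows from Lemma~\ref{lem weights}(iii) and $r\to0$.
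\end{proof}

\begin{prop}\label{prop fluct}
Put $\bar S_T(\vt)=\tilde S_T(\vt)-\E\tilde S_T(\vt)$. For every $p\ge2$,
\begin{align}
\Vert\bar S_T(\vt)\Vert_p&\le C\sqrt{WT},\label{fl1}\\
\Vert\bar S_T(\vt)-\bar S_T(\theta)\Vert_p&\le C\sqrt{WT}\,\abs\delta^{1/(4p)}\qquad\text{if }\abs\delta\le T^{-1/4}.\label{fl2}
\end{align}
\end{prop}

\begin{proof}
Divide $\Lambda$ into consecutive intervals $\Lambda_j$ of length $5W$, the last one possibly shorter. Let $w$ satisfy $\int_J\abs{w(\tau,\omega)}\dif\tau\le Cb(\omega)$, with $b$ as in Lemma~\ref{lem weights}. Let $Y(\tau,\omega)$ depend only on the restriction of $M$ to $[\omega-2W,\omega+2W]$, and put $y_p=\sup_D\norm{Y(\tau,\omega)}_p$. The variables
\[
Y_j=\int_{J\times\Lambda_j}w\,(Y-\E Y)\,\dif\tau\,\dif\omega
\]
are $1$-dependent. By the inequalities of Minkowski and H\"older, for $n\ge1$,
\begin{equation}\label{blocks}
\sum_j\norm{Y_j}_p^n\le Cy_p^n\sum_j\Big(\int_{\Lambda_j}b\Big)^n\le Cy_p^n\,W^{n-1}T .
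\end{equation}
Hence $\Vert\sum Y_j\Vert_p\le Cy_p\sqrt{WT}$ by \eqref{MZ}.

For \eqref{fl1}, take $w=w_\vt$ and $Y=\log(\mathsf e^\vt/\mu)$; then $y_p\le C$ by \eqref{log1} and \eqref{floor}. For \eqref{fl2}, write
\[
\tilde S_T(\vt)-\tilde S_T(\theta)=\delta\int_D\frac{w_\vt-w_\theta}{\delta}\log\frac{\mathsf e^\vt}{\mu}+\int_Dw_\theta\log\frac{\mathsf e^\vt}{\mathsf e^\theta}
\]
and apply the same bound to both terms. In the second one, $y_p\le C\abs\delta^{1/(4p)}$ by \eqref{log1}, because $\abs{\tilde\alpha}\le C$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm rate}.\,}
By \eqref{estimator},
\begin{equation}\label{rearr}
\hat\theta_T-\theta=\int_\Theta\big(\one_{\{S_T(\vt)<0\}}-\one_{\{\vt<\theta\}}\big)\dif\vt .
\end{equation}
Let $\pi_T(\vt)$ be the probability that the integrand is not zero. On that event, $|S_T(\vt)-\E\tilde S_T(\vt)|\ge cT\abs\delta$ by Proposition~\ref{prop mean}. Proposition~\ref{prop reduction}, \eqref{fl1} and Markov's inequality give, for every $n\ge2$,
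\begin{equation}\label{wrong}
\pi_T(\vt)\le C\Big(\frac{\sqrt W}{\sqrt T\abs\delta}\Big)^n .
\end{equation}
We take $n=2p$ and apply Minkowski's inequality:
\[
\Vert\hat\theta_T-\theta\Vert_p\le\int_\Theta\pi_T(\vt)^{1/p}\dif\vt\le C\int_\Rnum\Big(1\wedge\frac W{T\delta^2}\Big)\dif\delta\le C\sqrt{\frac WT}\le\frac{C\log T}{\sqrt T}.
\]
The almost sure convergence follows from the case $p=4$ and the Borel-Cantelli lemma.
\hfill$\Box$

\section{The asymptotic normality and the efficiency}

\subsection{The asymptotic normality}

We now assume Hypothesis~\ref{hyp2} as well. For $\omega\in\Lambda$ we have $4W\le(\log(\omega-2W))^2$. Since $p_0$ is a probability density on $[-2W,2W]$, it follows that
\begin{equation}\label{flat}
\sup_{\omega\in\Lambda}\ \sup_{\abs{\lambda-\omega}\le2W}\abs{\frac{m(\lambda)}{\mu(\omega)}-1}\to0 .
\end{equation}
This is the only use of Hypothesis~\ref{hyp2} in this subsection. Consequently, all the limits below are uniform in $\theta\in\Theta$ and in the noise, for given $A$ and $\epsilon(\cdot)$. On $[A,\infty)$ we write $M'(\dif\lambda)=\sqrt{m(\lambda)}N(\dif\lambda)$, where $N$ is a complex white noise. Put $U=\mathsf e^\theta/\mu-1$, and let $v_\theta$ be the limiting weight of Lemma~\ref{lem weights}.

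\begin{prop}\label{prop linear}
For a bounded real function $w$ on $D$, put $Q(w)=\int_DwU$. Then
\[
\Var Q(w)\le C\norm w^2_{L^2(D)},\qquad\frac1T\Var Q(w_\theta)\to2\pi\norm{v_\theta}^2 .
\]
\end{prop}

\begin{proof}
The variable $Q(w)$ is a centered Hermitian form in $N$, so its variance is the squared $L^2$ norm of its kernel. Extend $w$ by zero, and let $\widehat w(h,\omega)$ be its Fourier transform in $\tau$. The kernel at the point $(\lambda,\lambda-h)$ is
\[
\int_\Lambda\widehat w(h,\omega)\,\frac{\sqrt{m(\lambda)m(\lambda-h)}}{\mu(\omega)}\,p_h(\lambda-\omega)\,\dif\omega ,
\]
with $p_h$ as in \eqref{mu}. The function $p_h(x)$ is nonnegative and vanishes unless $\abs x\le2W$ and $\abs{x-h}\le2W$. Its integral is $(\gamma*\gamma)(h)\le1$, which tends to $1$ for each fixed $h$. By \eqref{flat}, Young's inequality and Plancherel's identity,
\[
\sqrt{\Var Q(w)}=\Big(\int_\Rnum\norm{\widehat w(h,\cdot)*p_h}_{L^2(\Rnum)}^2\dif h\Big)^{1/2}+o(1)\norm w_{L^2(D)},
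\]
and the first term on the right is a seminorm of $w$ bounded by $\sqrt{2\pi}\norm w_{L^2}$. This proves the first claim.

For the second claim, substitute $\omega=Tx$. By Lemma~\ref{lem weights}(iii), we may replace $w_\theta(\tau,Tx)$ by $v_\theta(\tau,x)$ in the seminorm. For fixed $h$, the functions $Tp_h(T\,\cdot)$ form an approximate identity, because $W/T\to0$. Dominated convergence in $h$ gives the limit $\int\norm{\widehat v_\theta(h,\cdot)}^2\dif h=2\pi\norm{v_\theta}^2$. It is uniform in $\theta$, since $\{v_\theta:\theta\in\Theta\}$ is compact in $L^2$.
\end{proof}

\begin{prop}\label{prop remainder}
For a bounded real function $w$ on $D$, put $\mathcal R(w)=\int_Dw\,(\log(1+U)-U)$. Then
\[
\Var\mathcal R(w)\le\frac C{\ell W}\norm w^2_{L^2(D)}.
\]
\end{prop}

\begin{proof}
By \eqref{flat}, $|\E\,\xi^\theta(\tau,\omega_1)\overline{\xi^\theta(\tau,\omega_2)}|\le2\mu(\omega)(\gamma*\gamma)(\omega_1-\omega_2)$ for $\omega_1,\omega_2\in[\omega-W,\omega+W]$. Hence
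\[
\E U^2\le\frac CW\int(\gamma*\gamma)^2\le\frac CW\Big(\int\gamma\Big)^2\le\frac C{\ell W}.
\]
Write $1+U=\sum\nu_j\abs{\zeta_j}^2$ as in Lemma~\ref{lem log}. Since $\sum\nu_j^2=\E U^2\to0$, we have $\nu_j\le\frac13$ for all $j$. Concavity of the logarithm gives $\prod_j(1+s\nu_j)\ge(1+s/3)^3$ for $s\ge0$, and so
\[
\E(1+U)^{-2}=\int_0^\infty s\prod_j(1+s\nu_j)^{-1}\dif s\le C .
\]
As $\E U^4\le C(\E U^2)^2$, we conclude that $\E[U^2/(1+U)]\le C/(\ell W)$.

Now shift $N$ in a direction $f\in L^2$. The derivative of $\xi^\theta(\tau,\omega')$ is
\[
\xi_f(\tau,\omega')=\int e^{i\lambda\tau}\gamma(\lambda-\omega')\sqrt{m(\lambda)}f(\lambda)\,\dif\lambda .
\]
Put $U_f(\tau,\omega)=(2W\mu(\omega))^{-1}\int_{\omega-W}^{\omega+W}\abs{\xi_f(\tau,\omega')}^2\dif\omega'$. By Plancherel's identity and \eqref{flat},
\[
\int_DU_f\le2\pi\int_\Lambda\int p_0(\lambda-\omega)\frac{m(\lambda)}{\mu(\omega)}\abs{f(\lambda)}^2\dif\lambda\,\dif\omega\le C\norm f^2 .
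\]
The derivative of $U$ in the direction $f$ is at most $2\sqrt{(1+U)U_f}$ in absolute value. By the Cauchy-Schwarz inequality, that of $\mathcal R(w)$ is at most
\[
C\norm f\Big(\int_Dw^2\frac{U^2}{1+U}\Big)^{1/2}.
\]
The chain rule used here is justified by replacing $\log x$ with $\log(x+\eta)$ and letting $\eta\downarrow0$, since $\E(1+U)^{-2}\le C$. The Poincar\'e inequality completes the proof.
\end{proof}

\begin{prop}\label{prop score}
For every $p\ge2$ we have $\Vert\tilde S_T(\theta)\Vert_p\le C\sqrt T$. The Kolmogorov distance between the law of $\tilde S_T(\theta)/\sqrt T$ and $\mathcal N(0,2\pi\norm{v_\theta}^2)$ tends to zero.
\end{prop}

\begin{proof}
Since $w_\theta$ annihilates $\log\mu$, we have $\tilde S_T(\theta)=Q(w_\theta)+\mathcal R(w_\theta)$. The last two propositions give $T^{-1}\Var\tilde S_T(\theta)\to2\pi\norm{v_\theta}^2$.

The variable $\tilde S_T(\theta)$ is centered. Hence it is the sum of the $1$-dependent variables $Y_j$ in the proof of Proposition~\ref{prop fluct}, with $w=w_\theta$ and $Y=\log(1+U)$. The same two propositions, applied to $w_\theta\one_{J\times\Lambda_j}$, give $\sum\E Y_j^2\le CT$. By \eqref{blocks}, $\sum\E\abs{Y_j}^p\le CW^{p-1}T$, which is $o(T^{p/2})$ for $p>2$. The two claims follow from \eqref{MZ} and from the bound of Chen and Shao.
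\end{proof}

\noindent{\it Proof of Theorem~\ref{thm clt}.\,}
Put
\[
\Delta_T=-\frac{\tilde S_T(\theta)}{2\sqrt T\norm{v_\theta}^2}.
\]
By Proposition~\ref{prop score} and Lemma~\ref{lem weights}(iv), $\Delta_T$ is bounded in every $L^p$ and converges in law to the centered normal law with variance $\pi/(2\norm{v_\theta}^2)=2\theta/\kappa(\rho)$. It suffices to prove that, for every $p\ge1$,
\begin{equation}\label{expansion}
\big\Vert\sqrt T(\hat\theta_T-\theta)-\Delta_T\big\Vert_p\to0 .
\end{equation}

Write $\vt_u=\theta+u/\sqrt T$. For fixed $u$, Propositions~\ref{prop reduction}--\ref{prop fluct} and Lemma~\ref{lem weights}(iii) give
\begin{equation}\label{local}
T^{-1/2}S_T(\vt_u)-2\norm{v_\theta}^2(u-\Delta_T)\to0\qquad\text{in }L^2 .
\end{equation}
Next, for every $n\ge2$,
\begin{equation}\label{wrong2}
\pi_T(\vt_u)\le C\abs u^{-n}\qquad\text{whenever }\vt_u\in\Theta .
\end{equation}
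Indeed, if $\abs u\le T^{1/4}$, then $\Vert\bar S_T(\vt_u)\Vert_n\le C\sqrt T$ by \eqref{fl2} and Proposition~\ref{prop score}, and we argue as for \eqref{wrong}. If $\abs u>T^{1/4}$, then $W\le\abs u$, and we use \eqref{wrong} with exponent $2n$.

By \eqref{rearr}, the variable in \eqref{expansion} is the integral over $u\in\Rnum$ of
\[
\big(\one_{\{S_T(\vt_u)<0\}}-\one_{\{u<0\}}\big)\one_{\{\vt_u\in\Theta\}}-\big(\one_{\{u<\Delta_T\}}-\one_{\{u<0\}}\big).
\]
For fixed $u$, this tends to zero in $L^p$ by \eqref{local}, because $\theta$ is interior and the limit law of $\Delta_T$ has no atoms. Its $L^p$ norm is at most $C(1\wedge u^{-2})$, by \eqref{wrong2} and the moment bounds for $\Delta_T$. Minkowski's inequality and dominated convergence give \eqref{expansion}.

All the estimates used are uniform, and $v_\theta$ is continuous in $\theta$. The same proof therefore applies to a drift $\theta_T\to\theta$ and to noises that depend on $T$.
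\hfill$\Box$

\subsection{The efficiency}\label{sec lower}

In this subsection, $m$ is positive and temperate. Fix an even real function $g\in C^\infty_c(\Rnum)$ and smooth functions $\chi_0,\chi$ with values in $[0,1]$ that vanish on $[1,\infty)$, such that $\chi_0=1$ on $(-\infty,0]$. If $\rho>0$, let $\chi$ have compact support and be equal to $1$ on $[\log\rho,0]$. If $\rho=0$, let $\chi=\chi_0$ and $g=0$. Denote
\[
I(\chi,g)=\frac2\pi\int_\Rnum\int_0^\infty\chi(\sigma)^2\big(q_\theta(\sigma,x)-g(x)\big)^2\dif x\,\dif\sigma .
\]
Let $P_{T,u}$ be the law of $(X_t,\ \rho T\le t\le T)$ in the model of Theorem~\ref{thm lower}. The noise of that model is continuous, since it is obtained from \eqref{spectral} by adding a term with compactly supported spectrum.

\begin{prop}\label{prop lan}
There are numbers $I_T$ with $\limsup I_T\le I(\chi,g)$, and statistics $L_T$, such that under $P_{T,0}$, for every fixed $u$,
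\[
\log\frac{\dif P_{T,u}}{\dif P_{T,0}}=uL_T-\frac{u^2}2I_T+o_P(1),\qquad\E e^{iuL_T}-e^{-u^2I_T/2}\to0 .
\]
\end{prop}

\begin{proof}
First, we express the alternatives as linear perturbations. Let $\mathfrak H$ be the real Hilbert space of the functions $f\in L^2(\Rnum;\mathbb C)$ with $f(-\lambda)=\overline{f(\lambda)}$. For $0\le t\le T$ put
\[
\psi_t(\sigma)=s^He^{-\theta(t-s)}\one_{\{s\le t\}}\quad(s=Te^\sigma),\qquad f_t=\sqrt m\,\widehat\psi_t .
\]
Then $x_\lambda^\theta(t)=T^{i\lambda}\widehat\psi_t(\lambda)$, and so $X$ has covariance $\innp{f_t,f_{t'}}$ under $P_{T,0}$. Let $\delta=u/\sqrt T$, $\vt=\theta+\delta$ and $g_T=g(\cdot/T)$. We have
\[
x^\vt_\lambda(t)=x^\theta_\lambda(t)-\delta\int_0^te^{-\theta(t-s)}x_\lambda^\vt(s)\,\dif s .
\]
Hence the covariance under $P_{T,u}$ is $\innp{f^u_t,f^u_{t'}}$, where
\[
f_t^u(\lambda)=f_t(\lambda)+\delta\sqrt{m(\lambda)}\,\widehat{\psi_t\beta_\lambda}(\lambda),\qquad\beta_\lambda(\sigma)=g_T(\lambda)-(1+\delta g_T(\lambda))\,\alpha^\vt_\lambda(\sigma).
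\]
For a family of functions $y_\lambda(\sigma)$, let $\Op(y)$ be the integral operator with kernel
\[
\frac1{2\pi}\sqrt{\frac{m(\lambda)}{m(\lambda')}}\;\widehat{y_\lambda}(\lambda-\lambda').
\]
By Parseval's identity, it maps $\sqrt m\,\widehat\psi$ to the function $\sqrt{m(\lambda)}\,\widehat{\psi y_\lambda}(\lambda)$. Define the following operators on $\mathfrak H$, where $g_T$ acts by multiplication:
\[
B_u=g_T-(1+\delta g_T)\Op(\chi_0\alpha^\vt),\qquad B'_u=\Op(\chi\beta).
\]
Then $f_t^u=(\mathrm{Id}+\delta B_u)f_t$.

Let $\Pi$ be the orthogonal projection on the closed span of the $f_t$, $\rho T\le t\le T$. Let $\Pi_0$ be the projection on the closed span of the differences $f_t-e^{-\theta(t-\rho T)}f_{\rho T}$. Each difference has the form $\sqrt m\,\widehat\psi$ with $\chi\psi=\psi$. Therefore
\begin{equation}\label{rank}
B_u\Pi_0=B_u'\Pi_0,\qquad\operatorname{rank}(\Pi-\Pi_0)\le1 .
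\end{equation}

Second, we estimate these operators. Corollary~\ref{cor deriv} and repeated integration by parts give, for every $n$,
\[
|\widehat{\chi\alpha_\lambda^\vt}(h)|+|\widehat{\chi_0\alpha_\lambda^\vt}(h)|\le C_n(1+\abs h)^{-n}\log\Big(1+\frac{eT}{1+\abs\lambda}\Big).
\]
By \eqref{temperate} and Schur's test, $\norm{B_u}+\norm{B_u'}\le C\log T$. Let $K_u$ be the kernel of $B'_u$. The same bounds give
\[
\abs{K_u(Tx,Tx-h)}\le C(1+\abs h)^{-2}\big(\log(1+e/\abs x)+\abs{g(x)}\big),
\]
and the right-hand side is square integrable in $(x,h)$. By Hypothesis~\ref{hyp2}, $m(Tx)/m(Tx-h)\to1$ for $x\ne0$. Thus Corollary~\ref{cor deriv} and dominated convergence yield
\[
K_u(Tx,Tx-h)\to\frac1{2\pi}\int\chi(\sigma)\big(g(x)-a_\theta(\sigma,x)\big)e^{ih\sigma}\dif\sigma\qquad\text{in }L^2(\dif x\,\dif h).
\]
The limit does not depend on $u$. The kernel of the adjoint at the same point is $\overline{K_u(Tx-h,Tx)}$. It converges to the same expression with $\overline{a_\theta}$ in place of $a_\theta$, because the substitutions $x\mapsto x-h/T$ are isometries of $L^2(\dif x\,\dif h)$ that tend strongly to the identity. By Plancherel's identity, the Hilbert-Schmidt norms satisfy
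\begin{equation}\label{HS}
\norm{B'_u}_\HS=O(\sqrt T),\qquad\norm{B_u'-B_0'}_\HS=o(\sqrt T),\qquad\frac1{2T}\norm{B'_0+B_0'^*}_\HS^2\to I(\chi,g).
\end{equation}

Third, we compute the likelihood. The observation is a Gaussian process indexed by the range of $\Pi$, with covariance operator $\Sigma_u=\Pi(\mathrm{Id}+\delta B_u)^*(\mathrm{Id}+\delta B_u)\Pi$. Put
\[
V_T=T^{-1/2}\,\Pi(B_0+B_0^*)\Pi,\qquad I_T=\tfrac12\norm{V_T}_\HS^2 .
\]
By \eqref{rank}, replacing $\Pi$ by $\Pi_0$ changes $B_u\Pi$ and $\Pi B_u\Pi$ by $O(\log T)$ in Hilbert-Schmidt norm. So \eqref{HS} gives
\[
\norm{V_T}\to0,\qquad\limsup I_T\le I(\chi,g),\qquad\norm{\Sigma_u-\Pi-uV_T}_\HS\to0 .
\]
For the last limit we also used $\delta^2\norm{\Pi B_u^*B_u\Pi}_\HS\le\delta^2\norm{B_u}\norm{B_u\Pi}_\HS\to0$.

Let $k_j$ be the eigenvalues of $\Sigma_u-\Pi$ on the range of $\Pi$. Let $\zeta_j$ be the corresponding coordinates of the observation, which are independent standard normal under $P_{T,0}$. Since $\max\abs{k_j}\to0$ and $\sum k_j^2=O(1)$, the log-likelihood ratio is
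\[
\frac12\sum_j\Big(\frac{k_j\zeta_j^2}{1+k_j}-\log(1+k_j)\Big)=\frac12\sum_jk_j(\zeta_j^2-1)-\frac14\sum_jk_j^2+o_P(1).
\]
Let $L_T$ be one half of the centered quadratic form associated with $V_T$. The variance of a centered quadratic form is twice the squared Hilbert-Schmidt norm of its operator, so the expansion in the statement follows. Finally, $\Var L_T=I_T$ and $\norm{V_T}\to0$, which gives the limit of the characteristic function.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm lower}.\,}
Let $I^*>\kappa(\rho)/(2\theta)$. By Lemma~\ref{lem weights}(iv), $\kappa(\rho)/(2\theta)=\frac2\pi\norm{v_\theta}^2$. If $\rho>0$, take $g$ close to $\bar q_\theta$ in $L^2(0,\infty)$ and $\chi$ close to the indicator of $[\log\rho,0]$. If $\rho=0$, take $\chi$ close to the indicator of $(-\infty,0]$. In both cases we can achieve $I(\chi,g)<I^*$.

Give the statistician an additional independent observation with law $\mathcal N(u\sqrt{I^*-I_T},1)$. By Proposition~\ref{prop lan}, the enlarged experiment is locally asymptotically normal with information $I^*$. The H\'ajek-Le Cam theorem \cite[Section II.12]{IH} states that the local asymptotic minimax quadratic risk in such an experiment is at least $1/I^*$. This proves \eqref{lam} when $I^*$ is close enough to $\kappa(\rho)/(2\theta)$.

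For $\abs u\le c$ and large $T$, the perturbed noises satisfy Hypotheses~\ref{hyp1} and \ref{hyp2} with $2A$ and $\epsilon(\lambda)+1/\lambda$ in place of $A$ and $\epsilon(\lambda)$. The last assertion therefore follows from Theorem~\ref{thm clt}, applied along arbitrary $u_T\in[-c,c]$.
\hfill$\Box$

\subsection{Noises that are not self-similar}\label{sec pert}

The remainder in \eqref{pert} need not be small at low frequencies. However, the estimator hardly sees those frequencies, so we may hide them under an additional noise.

\medskip
\noindent{\it Proof of Theorem~\ref{thm pert}.\,}
Let $\Xi$ be an independent $H$-self-similar Gaussian process whose measure in \eqref{spectral} is $m_\Xi(\dif\lambda)=T\one_{\{\abs\lambda\le\sqrt T/2\}}\dif\lambda$. Put $t_0=T^{1/4}$. Let $Y$ and $Y^\circ$ be the processes on $[0,T]$ that vanish up to time $t_0$ and afterwards have the increments of $G+\Xi$ and $G^\circ+\Xi$ respectively.

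First, we compare the laws of $Y$ and $Y^\circ$. For real $\psi\in C_c^\infty(\log t_0,\log T)$,
\[
\Var\int\psi(\log t)\,t^{-H}\dif Y^\circ_t=\int|\widehat\psi|^2\,\dif(m+m_\Xi)\ge2\pi m_*\norm\psi^2_{L^2},
\]
where $m_*=T\wedge\inf_{\lambda\ge\sqrt T/2}m(\lambda)$. When $Y^\circ$ is replaced by $Y$, this quadratic form changes by the form with kernel $e^{(1-H)(\sigma+\sigma')}\Psi(e^\sigma,e^{\sigma'})$. The kernel is bounded by \eqref{pert}, so its Hilbert-Schmidt norm is at most $C\log T$. Hence, for any finite family of linearly independent test functions, the two covariance matrices satisfy
\begin{equation}\label{close}
\big\Vert(\Sigma^\circ)^{-1/2}(\Sigma-\Sigma^\circ)(\Sigma^\circ)^{-1/2}\big\Vert_\HS\le\frac{C\log T}{m_*}\to0 .
\end{equation}
The formula for the relative entropy of Gaussian vectors and Pinsker's inequality bound the total variation distance of the two vectors by $C\log T/m_*$. Countably many test functions determine the paths, so the same bound holds for the laws of $Y$ and $Y^\circ$. We may therefore couple the pairs $(G,Y)$ and $(G^\circ,Y^\circ)$ so that $P(Y\ne Y^\circ)\to0$.

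Second, we compare the statistics. We indicate the driving noise in square brackets. Switching off the noise before $t_0$ changes the solution at times $t\ge\sqrt T$ by $e^{-\theta(t-t_0)}X_{t_0}$, which has a negligible effect on \eqref{Gamma}. Moreover, $\E\Xi_1^2\le CT$, and the support of $m_\Xi$ is at distance greater than $2W$ from $\Lambda$. So $\Gamma^\vt[\Xi]$ is negligible in $L^2$, by \eqref{ktail} and the argument preceding it. Thus $\Gamma^\vt[G]-\Gamma^\vt[Y]$ and $\Gamma^\vt[G^\circ]-\Gamma^\vt[Y^\circ]$ are negligible in $L^2$.

By \eqref{floor} and the proof of Proposition~\ref{prop reduction}, $\E\,\mathcal E^\vt[Y^\circ]\ge T^{-C}$ on $D$. The coefficients are linear in the noise, so \eqref{close} gives $\E\,\mathcal E^\vt[Y]\ge\frac12\E\,\mathcal E^\vt[Y^\circ]$. Now \eqref{log1} shows that $S_T(\vt)[G]-S_T(\vt)[Y]$ and $S_T(\vt)[G^\circ]-S_T(\vt)[Y^\circ]$ are negligible in $L^1$. Hence, with probability tending to one,
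\[
\Leb\big\{\vt\in\Theta:\ \abs{S_T(\vt)[G]-S_T(\vt)[G^\circ]}>1\big\}\le T^{-1}.
\]
On this event,
\[
\hat\theta_T^--T^{-1}\le\hat\theta_T[G]\le\hat\theta^+_T+T^{-1},\qquad\text{where}\quad\hat\theta^\pm_T=\theta_-+\Leb\{\vt\in\Theta:S_T(\vt)[G^\circ]<\pm1\}.
\]
The proof of \eqref{expansion} uses Proposition~\ref{prop reduction} only through the bound $\sup_\vt\Vert S_T(\vt)-\tilde S_T(\vt)\Vert_p=o(\sqrt T)$. It therefore applies to both $\hat\theta_T^+$ and $\hat\theta_T^-$, with the same $\Delta_T$, and \eqref{clt} follows.

For the last assertion, take for $G^\circ$ the fractional Brownian motion. By Lemma~\ref{lem examples}, $m(\lambda)\sim c\lambda^{1-2H}$, which grows faster than $\log\lambda$ when $H<\frac12$.
\hfill$\Box$

\section{Appendix}

This section collects the deterministic estimates used above.

\begin{lemma}\label{lem kummer}
Let $A^{-1}\le H\le A$, $z=H+i\lambda$ and $\abs{\arg y}\le\pi/4$. Then
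\[
\abs{\Phi(z,y)}\le\frac C{1+\abs\lambda+\abs y},\qquad\text{and}\qquad
\Big|\Phi(z,y)-\frac1{y+i\lambda}\Big|\le\frac C{(\abs\lambda+\abs y)^2}\quad\text{if }\abs\lambda\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\abs\lambda\ge1$. The derivative of $v^ze^{-y(1-v)}$ is $(z+yv)v^{z-1}e^{-y(1-v)}$, so an integration by parts gives
\[
\Phi(z,y)=\frac1{z+y}+y\int_0^1\frac{v^ze^{-y(1-v)}}{(z+yv)^2}\,\dif v .
\]
The condition on $\arg y$ implies $\abs{z+yv}\ge c(\abs\lambda+\abs yv)$, $\abs{y+i\lambda}\ge c(\abs\lambda+\abs y)$ and $\operatorname{Re}y\ge c\abs y$. The contribution of $v\ge\frac12$ to the last term is thus at most $C(\abs\lambda+\abs y)^{-2}$. That of $v\le\frac12$ is at most $C\lambda^{-2}\abs ye^{-c\abs y}\le C(\abs\lambda+\abs y)^{-2}$. Replacing $1/(z+y)$ by $1/(y+i\lambda)$ costs an error of the same order. This proves both bounds for $\abs\lambda\ge1$. For $\abs\lambda<1$, we use $\abs{\Phi(z,y)}\le\int_0^1v^{H-1}e^{-c\abs y(1-v)}\dif v\le C/(1+\abs y)$.
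\end{proof}

\begin{corollary}\label{cor mult}
If $(\tau,\omega)\in D$, $\abs{\omega'-\omega}\le W$ and $\abs{\lambda-\omega'}\le W$, then
\[
|\tilde\alpha(\tau,\omega',\lambda)-a^T_\theta(\tau,\omega)|\le Cr\,|a^T_\theta(\tau,\omega)|\le Cr .
\]
\end{corollary}

\begin{proof}
Put $t=Te^\tau$ and $a=a^T_\theta(\tau,\omega)=t/(\theta t+i\omega)$. For $\abs{\operatorname{Im}y}\le r$, put $a'=te^y/(\theta te^y+i\lambda)$. Since $\lambda/\omega=1+O(W/\sqrt T)$, we have $\abs{a'}\le Ce^{\abs y}\abs a$. By Lemma~\ref{lem kummer}, $\alpha^\theta_\lambda(\tau+y)=a'(1+O(T^{-1/2}))$. Furthermore, $\abs a\le t/\omega$, and so
\[
\abs{a'-a}=\abs{aa'}\frac{\abs{\omega-\lambda e^{-y}}}t\le C\abs{a'}\Big(\abs y+\frac W{\sqrt T}\Big)e^{\abs y}.
\]
It follows that $|\alpha_\lambda^\theta(\tau+y)-a|\le C\abs a(\abs y+r)e^{2\abs y}$. Take $y=\ell^2(z-i\omega')+u$, so that $\abs y\le2r+\abs u$, and integrate against $\varphi_\ell(u)\dif u$. The last inequality of the statement holds because $\abs a\le1/\theta$.
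\end{proof}

\begin{corollary}\label{cor deriv}
For real $\sigma$, $t=Te^\sigma$, $\vt\in\Theta$ and every integer $n\ge0$,
\[
|\partial^n_\sigma\alpha^\vt_\lambda(\sigma)|\le\frac{C_n\,t}{1+\abs\lambda+t}.
\]
If $x\ne0$, $T\to\infty$ and $\vt\to\theta$, then $\alpha^\vt_{Tx}(\sigma)\to a_\theta(\sigma,x)$.
\end{corollary}

\begin{proof}
Apply Cauchy's estimate on the circle of radius $\frac12$ about $\sigma$, using the first bound of Lemma~\ref{lem kummer}. The limit follows from the second bound.
\end{proof}

\begin{nott}
For $\rho>0$, put $L=\log(1/\rho)$ and
\[
\bar q_\vt(x)=\frac1L\int_{-L}^0q_\vt(\tau,x)\,\dif\tau=\frac1{2\vt L}\log\frac{\vt^2+x^2}{\vt^2\rho^2+x^2},\qquad
v_\vt=(q_\vt-\bar q_\vt)\one_{[-L,0]\times(0,\infty)} .
\]
For $\rho=0$, put $v_\vt=q_\vt\one_{(-\infty,0]\times(0,\infty)}$. The norm $\norm{v_\vt}$ is that of $L^2(\dif\tau\,\dif x)$.
\end{nott}

\begin{lemma}\label{lem weights}
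Let $b(\omega)=\log(1+T^2/\omega^2)+1/T$. The following statements hold uniformly in $\vt,\theta,u\in\Theta$.
\begin{enumerate}
\item[(i)] $\int_J\abs{w_\vt}\dif\tau\le Cb(\omega)$, $\ \int_J\abs{w_\vt-w_\theta}\dif\tau\le C\abs{\vt-\theta}b(\omega)$, and $\int_\Lambda b^n\le C_nT$ for $n\ge1$.
\item[(ii)] $\norm{w_\vt}^2_{L^2(D)}+\Vert a^T_\vt\Vert^2_{L^2(D)}\le CT$.
\item[(iii)] The function $w_\vt(\tau,Tx)$, extended by zero, tends to $v_\vt$ in $L^2(\dif\tau\,\dif x)$. The map $\vt\mapsto v_\vt$ is continuous, and $T^{-1}\innp{w_\vt,q_u^T}_{L^2(D)}\to\innp{v_\vt,v_u}\ge c$.
\item[(iv)] $\norm{v_\vt}^2=\pi\kappa(\rho)/(4\vt)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\tau$ be the midpoint of $J$. The projection that defines $w_\vt$ sends a function $f$ to
\begin{equation}\label{proj}
f(\tau,\omega)-\frac1{\abs J}\int_Jf(\sigma,\omega)\,\dif\sigma-\beta_f\,(\tau-\bar\tau),\qquad
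\beta_f=\frac{12}{\abs J^3\abs\Lambda}\int_D(\sigma-\bar\tau)f(\sigma,\omega)\,\dif\sigma\,\dif\omega .
\end{equation}
From \eqref{aq} we get $\abs{a_\vt}^2=q_\vt/\vt$, $\ \abs{q_\vt-q_\theta}\le C\abs{\vt-\theta}q_\theta$, and
\[
\int_0^\infty q_\vt\,\dif x=\frac{\pi e^\tau}2,\qquad\int_0^\infty q_\vt^2\,\dif x=\frac{\pi e^\tau}{4\vt},\qquad\int_{-\infty}^0q_\vt\,\dif\tau=\frac1{2\vt}\log\Big(1+\frac{\vt^2}{x^2}\Big).
\]
If $\abs f\le Cq^T_\vt$, it follows that $\abs{\beta_f}\le C/(T\abs J^2)$, and that the integral over $J$ of the absolute value of \eqref{proj} is at most $Cb(\omega)$. Since $\log(1+x^{-2})$ belongs to $L^n(0,\infty)$ and $\abs\Lambda\le T^2$, we obtain (i). Statement (ii) follows because a projection does not increase the norm.

For (iii), take $f=q^T_\vt$. The squared $L^2(D)$ norm of the last term in \eqref{proj} is at most $C/\abs J=o(T)$. If $\rho=0$, that of the middle term is at most $CT/\abs J=o(T)$. After the substitution $\omega=Tx$, the remaining terms converge to $v_\vt$ by dominated convergence. The rescaled weights are uniformly Lipschitz in $\vt$ as elements of $L^2$. Hence the convergence is uniform, and $v_\vt$ is continuous in $\vt$. The inner products converge to $\int v_\vt q_u=\innp{v_\vt,v_u}$.

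This limit is clearly positive if $\rho=0$. If $\rho>0$, it equals
\[
\frac1{2L}\int_0^\infty\!\int_{[-L,0]^2}\big(q_\vt(\tau,x)-q_\vt(\sigma,x)\big)\big(q_u(\tau,x)-q_u(\sigma,x)\big)\,\dif\tau\,\dif\sigma\,\dif x ,
\]
which is positive because $q_\vt(\cdot,x)$ and $q_u(\cdot,x)$ are strictly increasing. Compactness of $\Theta$ gives the lower bound $c$.

Statement (iv) is immediate for $\rho=0$. For $\rho>0$ we have $\norm{v_\vt}^2=\pi(1-\rho)/(4\vt)-L\int_0^\infty\bar q_\vt^2$. Now
\[
\log\frac{1+x^2}{\rho^2+x^2}=2\int_0^\infty\frac{e^{-\rho y}-e^{-y}}y\cos(xy)\,\dif y ,
\]
and Plancherel's identity gives
\[
\int_0^\infty\Big(\log\frac{1+x^2}{\rho^2+x^2}\Big)^2\dif x=2\pi\int_0^\infty\frac{(e^{-\rho y}-e^{-y})^2}{y^2}\,\dif y=4\pi\Big(\log\frac2{1+\rho}+\rho\log\frac{2\rho}{1+\rho}\Big).
\]
The quantity $L\int_0^\infty\bar q_\vt^2$ is this integral divided by $4\vt L$, which proves (iv).
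\end{proof}

\begin{lemma}\label{lem examples}
Let $H'\in(0,1)$, $K\in(0,2)$ and $H=H'K<1$. Suppose that $G$ has one of the covariances
\[
2^{-K}\big[(t^{2H'}+s^{2H'})^K-\abs{t-s}^{2H}\big],\qquad
(t^{2H'}+s^{2H'})^K-\tfrac12\big[(t+s)^{2H}+\abs{t-s}^{2H}\big].
\]
Then $m$ has a continuous density, and $m(\lambda)\sim c\lambda^{1-2H}$ as $\lambda\to\infty$. The same holds for the covariance $\frac12((t\vee s)^{2H}-\abs{t-s}^{2H})$ with $H<\frac12$.
\end{lemma}

The two displayed families are the bi-fractional and the generalized sub-fractional Brownian motions. For $K=1$ they reduce to the fractional and the sub-fractional Brownian motions.

\begin{proof}
In both families, the covariance of the Lamperti transform is a smooth function minus $c_0(2\sinh(\abs\tau/2))^{2H}$, with $c_0>0$. In its binomial expansion at infinity, the terms $e^{H\abs\tau}$ cancel. All the remaining exponents are at most $\max(H-2H',H-1)<0$, so the covariance and its derivatives decay exponentially.

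After adding $c_0\abs\tau^{2H}e^{-\tau^2}$, we obtain an integrable function whose first three distributional derivatives are integrable. Its Fourier transform is therefore $O(\lambda^{-3})$. The Fourier transform of $-\abs\tau^{2H}e^{-\tau^2}$ is asymptotic to $2\Gamma(2H+1)\sin(\pi H)\lambda^{-1-2H}$. Since $1+2H<3$, multiplication by $(H^2+\lambda^2)/(2\pi)$ gives the claim.

In the last example, the covariance of the Lamperti transform is that of the fractional Brownian motion minus $\frac12e^{-H\abs\tau}$. This subtracts the constant $H/(2\pi)$ from $m(\lambda)$, which does not change the asymptotics when $H<\frac12$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BK} A. Brouste and M. Kleptsyna. Asymptotic properties of MLE for partially observed fractional diffusion system. \emph{Stat. Inference Stoch. Process.} 13 (2010), 1--13.

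\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.} 32 (2004), 1985--2028.

\bibitem{CGL} Y. Chen, X. Gu and Y. Li. Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise with Hurst parameter $H\in(0,\frac12)$. arXiv preprint, November 2021.

\bibitem{CL} Y. Chen and Y. Li. The properties of fractional Gaussian process and their applications. arXiv:2309.10415.

\bibitem{CZ} Y. Chen and H. Zhou. Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise. \emph{Acta Math. Sci.} 41B (2021), 573--595.

\bibitem{CFG} V. Chernozhukov, I. Fern\'andez-Val and A. Galichon. Quantile and probability curves without crossing. \emph{Econometrica} 78 (2010), 1093--1125.

\bibitem{CT} K. Chiba and T. Takabatake. Asymptotically efficient estimation of ergodic rough fractional Ornstein-Uhlenbeck process under continuous observations. arXiv:2204.03271.

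\bibitem{CM} M. Clerc and S. Mallat. Estimating deformations of stationary processes. \emph{Ann. Statist.} 31 (2003), 1772--1821.

\bibitem{DEV} S. Douissi, K. Es-Sebaiy and F. G. Viens. Berry-Ess\'een bounds for parameter estimation of general Gaussian processes. arXiv:1706.02420.

\bibitem{EC} K. Es-Sebaiy and Y. Chen. New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.

\bibitem{HN} Y. Hu and D. Nualart. Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou. Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.} 22 (2019), 111--142.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

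\bibitem{KLB} M. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5 (2002), 229--248.

\bibitem{Lam} J. Lamperti. Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104 (1962), 62--78.

\bibitem{LNT} Y. Liu, E. Nualart and S. Tindel. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. \emph{Stochastic Process. Appl.} 129 (2019), 2880--2902.

\bibitem{NouP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{NP} C. J. Nuzman and H. V. Poor. Linear estimation of self-similar processes via Lamperti's transformation. \emph{J. Appl. Probab.} 37 (2000), 429--452.

\bibitem{PS} M. B. Priestley and T. Subba Rao. A test for non-stationarity of time-series. \emph{J. Roy. Statist. Soc. Ser. B} 31 (1969), 140--149.

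\bibitem{SV} T. Sottinen and L. Viitasaari. Parameter estimation for the Langevin equation with stationary-increment Gaussian noise. \emph{Stat. Inference Stoch. Process.} 21 (2018), 569--601.

\bibitem{Tal} A. Talarczyk. Bifractional Brownian motion for $H>1$ and $2HK\le1$. \emph{Statist. Probab. Lett.} 157 (2020), 108628.

\bibitem{TLYYC} Z. Tang, Y. Li, H. Yang, H. Yi and Y. Chen. Berry-Ess\'een bound for the moment estimation of the fractional Ornstein-Uhlenbeck model under fixed step size discrete observations. arXiv:2504.02482.

\bibitem{VA} D. Veitch and P. Abry. A wavelet-based joint estimator of the parameters of long-range dependence. \emph{IEEE Trans. Inform. Theory} 45 (1999), 878--897.

\bibitem{WP} W. Wu and Q. Peng. Estimation of the self-similarity index of non-stationary increments self-similar processes via Lamperti transformations. arXiv:2602.21764.

\end{thebibliography}

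\end{document}
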